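# On the Complexity of Policy Iteration with an Arbitrary Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration (PI) solves a Markov decision process (MDP) by repeatedly selecting some improvable states and switching each to its best action. With $n$ states and $k$ actions it stops within $k^n$ iterations, and many selection rules have been proposed in the hope of doing far better. We prove that when $k$ is large no rule in the general scheme of Mansour and Singh does so. For every such rule, deterministic or randomized, the worst-case number of iterations is at least $(k/\mathrm{poly}(n,\log k))^{n-3}$. For deterministic rules that look only at which states are improvable, it is at least $\lfloor k/2000\rfloor^{n-3}$. In contrast, every MDP can be solved by a quasi-polynomial sequence of selections tailored to it.

## 1 Introduction

Markov decision processes (MDPs) are the standard model of sequential planning under uncertainty [18], and policy iteration (PI) [10] is one of the oldest methods for solving them. PI is really a family of algorithms. Each member evaluates the current policy, finds the best action at every improvable state, and uses a *selection rule* to decide which of these switches to make. Howard's rule makes all of them. Other rules make the one of highest index [16], a random subset [15], or those in one batch of states [13].

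For a fixed discount factor Howard's rule is strongly polynomial [20]. Mansour and Singh [15] asked what holds independently of the discount factor. They formulated general PI, in which the selection rule is any function of the proposed switches. For $n$ states and $k$ actions they lowered the trivial bound $k^n$ to $O(k^n/n)$ for Howard's rule, and to about $(k/2)^n$ for the random rule. The first bound was later improved by a constant factor [9]. Their paper closes by asking for good lower bounds for general PI.

We answer this question for MDPs with many actions. Call a rule *state-based* if it looks only at the set of improvable states, as all the rules above do. For every rule in each class below we construct an MDP on which PI takes at least the stated number of iterations, with probability at least $1-k^{-n}$.

| Selection rule | Iterations | |
|---|---|---|
| deterministic, state-based | $\lfloor k/2000\rfloor^{n-3}$ | Theorem 11 |
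| randomized, state-based | $\lfloor k/O(n^4\log^2k)\rfloor^{n-3}$ | Theorem 13 |
| arbitrary | $\lfloor k/O(n^8\log^4k)\rfloor^{n-3}$ | Theorem 16 |

So every rule has worst-case complexity $k^{(1-o(1))n}$ when $n$ and $\log k/\log n$ tend to infinity, and $k^{\Theta(n)}$ already when $k=n^9$. The first two results hold however ties between best actions are broken. The third takes the worst case over tie-breaking, as do the upper bounds of [15]. All three extend to rules that also see how the states rank by gain, such as Dantzig's rule.

Most earlier lower bounds concern a single rule. Melekopoglou and Condon [16] treated simple PI. Fearnley [4], building on Friedmann [6], proved a $2^{\Omega(n)}$ bound for Howard's rule with $\Theta(n)$ actions per state. It was carried over to discounted MDPs in [8], and Zhong and Ye [21] recently obtained such a bound with two actions and deterministic transitions. Friedmann, Hansen and Zwick [7] proved subexponential bounds for two randomized rules. Ashutosh et al. [1] reached $\Omega(k^{n/2})$ for a variant of PI designed to be slow. The closest work is that of Disser and Mosis [3] and of Disser, Loho, Maat and Mosis [2]. They give superpolynomial bounds for families of single-switch rules, namely combinations of classical rules and rules that compare ranks. Our rules may switch any number of states, use randomness, and perform any computation on the proposed switches.

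The results also separate two ways of choosing actions. With a uniformly random improving action, Howard's rule takes $O(\sqrt{k\log k})^n$ expected iterations [19], and a variant of simple PI takes at most $(2+\ln(k-1))^n$ [14]. For large $k$, no selection rule matches either bound if it switches to best actions.

Our construction borrows three ideas. Delaying a useful switch by a series of useless ones is Friedmann's deceleration lane [6, 4]. Long series of switches are used to control randomized rules in [7]. Self-loops are used to rescale gains in [5, 3]. We combine them with a new counter, in which each digit is a single state and the improvable states always form a suffix of one fixed order. A rule therefore meets only $n-1$ nested sets of states, and the order can be fitted to the rule.

Section 2 fixes notation, and Section 3 describes general PI and proves two general results. Section 4 builds the counter. Sections 5 and 6 treat deterministic and randomized state-based rules, and Section 7 treats arbitrary rules. Section 8 lists open problems.

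## 2 Model

We work with finite MDPs and discounted rewards.

**Definition 1** *An MDP has states $\{1,\dots,n\}$, actions $\{1,\dots,k\}$, transition probabilities $P(u|s,a)$, rewards $R(s,a)$, and a discount factor $0\le\gamma<1$. A policy $\pi$ assigns an action to each state.*

Policies are compared through their values.

**Definition 2** *The functions $V^\pi$ and $Q^\pi$ are the unique solution of*
$$Q^\pi(s,a)=R(s,a)+\gamma\sum_uP(u|s,a)V^\pi(u),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$
*The gain of $(s,a)$ is $Q^\pi(s,a)-V^\pi(s)$. A policy is optimal if it maximizes the value of every state.*

## 3 General Policy Iteration

We use the multi-action scheme of [15, Section 6], shown in Figure 1. That scheme allows any improving action to be proposed at a state. We require a best action, which is the usual choice and makes a lower bound stronger.

**Definition 3** *An action is improving if its gain is positive, and a state is improvable if it has an improving action. The proposal $L^\pi$ contains, for each improvable state $s$, one pair $(s,a)$ in which $a$ is a best action, that is, a maximizer of $Q^\pi(s,\cdot)$.*

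*A selection rule maps each non-empty proposal $L$ to a distribution over the non-empty subsets of $L$. It may depend on $n$ and $k$. It is state-based if the distribution of the set of selected states depends only on the set of states in $L$.*

> Start from a given policy $\pi$.
> **WHILE** $L^\pi\ne\emptyset$ **DO**
> &emsp;Draw $U$ from $\mathrm{select}(L^\pi)$, using fresh randomness.
> &emsp;Set $\pi(s)\leftarrow a$ for all $(s,a)\in U$.

Figure 1: General policy iteration.

The following facts are standard [18].

**Theorem 1** *An iteration lowers the value of no state and raises the value of some state. A policy with no improvable state is optimal.*

Hence no policy is visited twice, and a run has fewer than $k^n$ iterations.

One might hope for a single MDP on which all runs are exponentially long. The next theorem rules this out, so a hard MDP has to depend on the rule. The proof adapts the diameter argument of Kalai and Kleitman [11, 12], and the theorem is not needed later.

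**Theorem 2** *For every MDP, initial policy and tie-breaking, some sequence of selections reaches an optimal policy within $(2n+2)^{\lceil\log_2(nk+1)\rceil}$ iterations.*

**Proof:** For the induction, allow action sets of different sizes, and let $L^\pi$ contain any one improving action per improvable state. Suppose that $d$ states are free and the others have one action. Put $\Phi(\pi)=\sum_sV^\pi(s)$. Call a pair at a free state *live* if it is used by a policy with larger $\Phi$ than the current one. Let $f(d,e)$ be the worst-case length of a shortest run when fewer than $2^e$ pairs are live. Then $f(0,e)=f(d,0)=0$.

Let $Z$ be the set of initially live pairs used by policies reachable within $f(d,e-1)+1$ iterations.

Suppose $|Z|<2^{e-1}$. Delete all actions outside $Z$ and the initial policy. Keep each proposal that survives intact, and redefine the others arbitrarily. The smaller MDP has a complete run of length at most $f(d,e-1)$. By induction along this run, the original proposal at each of its policies lies in $Z$ and was kept. So it is a complete run of the original MDP.

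Suppose $|Z|\ge2^{e-1}$. Take $(s,a)\in Z$ maximizing $\max\{\Phi(\pi):\pi(s)=a\}$, and reach a policy that uses it. Then optimize the other states, without selecting $s$, in at most $f(d-1,e)$ iterations. No pair of $Z$ is now live, so $f(d,e-1)$ more iterations suffice.

Thus $f(d,e)\le2f(d,e-1)+f(d-1,e)+1$, and induction gives $f(d,e)+1\le2^e\binom{d+e}{e}\le(2d+2)^e$. $\square$

We will describe MDPs by affine equations whose coefficients may have either sign.

**Definition 4** *An affine system has states $1,\dots,m$. Each action $a$ has a positive integer rank and a cost $F_a(x)=\beta_a+\sum_i\alpha_{a,i}x_i$, where $x\in\mathbb R^m$. The system is admissible if there is a $\theta>0$ such that every action $a$ of every state $j$ satisfies $\sum_i|\alpha_{a,i}|\theta^{i-j}\le 1/(4m)$.*

**Lemma 3** *For every admissible system there is an MDP with the same states and actions, and one extra state that is never improvable, such that for every policy $\pi$:*

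1. *the equations $x_j=F_{\pi(j)}(x)$ have a unique solution $x^\pi$;*
2. *an action $a$ of state $j$ is improving exactly when $F_a(x^\pi)<x^\pi_j$;*
3. *the best actions of an improvable state are the cheapest among its improving actions of least rank.*

**Proof:** Make the invertible change of variables $x_j=-\theta^j\big(V(j)-\frac1{2m}\sum_{u\le m}V(u)\big)$. For an action $a$ of state $j$,
$$x_j-F_a(x)=\theta^j\Big(r_a+\sum_{u\le m}p_a(u)V(u)-V(j)\Big),$$
where $r_a=-\theta^{-j}\beta_a$ and
$$p_a(u)=\frac1{2m}+\sum_i\alpha_{a,i}\theta^{i-j}\Big(\mathbf 1[i=u]-\frac1{2m}\Big)\in\Big[\frac1{4m},\frac3{4m}\Big].$$
The entries of $p_a$ are positive and sum to at most $3/4$, which proves (1).

Put $w_a=\eta^{\mathrm{rank}(a)}$ with $0<\eta<1$, and $\gamma=1-\min_aw_a/4$. Define
$$R(j,a)=w_ar_a,\qquad P(u|j,a)=\big(w_ap_a(u)+(1-w_a)\mathbf 1[u=j]\big)/\gamma .$$
These probabilities sum to at most $1$. Send the remainder to the extra state, which is absorbing and has reward $0$.

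The gain of $(j,a)$ is now $w_a\theta^{-j}(x_j-F_a(x))$, where $x$ corresponds to $V^\pi$. It vanishes for $a=\pi(j)$, so $x=x^\pi$ and (2) follows. The finitely many vectors $x^\pi$ do not depend on $\eta$, so (3) holds for small $\eta$. $\square$

## 4 The Counter

We first define a long sequence of policies. We then add actions that keep PI on this sequence.

Fix $n\ge4$ and $K\ge2$, and let $m=n-1$. Put $K_1=K_2=1$ and $K_j=K$ for $j\ge3$. For $1\le r\le K$ let
$$M_r=4^rK,\qquad N_r=M_r+1+(-1)^r,$$
and let $N_0=1$. The parameter $\delta>0$ is sufficiently small in terms of $n$ and $K$. We use the constants $x_0=-1$ and $x_{m+1}=x_{m+2}=0$. State $j$ has the following *basic* actions.

| Action | Range | Cost |
|---|---|---|
| $\mathrm{count}_b$ | $0\le b\le K_j$ | $b$ |
| $\mathrm{park}_r$ | $1\le r\le K$ | $K_j-(K_j+M_r)(x_{j+1}-r+1)$ |
| $\mathrm{echo}_r$ | $1\le r\le K$ | $-\delta N_r(x_{j+2}-r+1)$ |
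| $\mathrm{echo}_0$ | | $-\delta$ |

Under a policy of basic actions, the cost $x_j$ depends only on the actions at states $j,\dots,m$.

**Definition 5** *Suppose that each of $x_{j+1},x_{j+2}$ lies in $\{1,\dots,K\}$ or is at most $0$. The rest action of state $j$ is*

- *$\mathrm{park}_r$, of cost $-M_r$, if $x_{j+1}=r\ge1$;*
- *$\mathrm{echo}_r$, of cost $-\delta N_r$, if $x_{j+1}\le0$ and $x_{j+2}=r\ge1$;*
- *$\mathrm{echo}_0$, of cost $-\delta$, otherwise.*

**Lemma 4** *The rest action is the unique cheapest basic action.*

**Proof:** Count actions have non-negative cost, so we may ignore them.

Let $x_{j+1}=r\ge1$. Echo actions cost more than $-1$, and $\mathrm{park}_c$ has positive cost for $c>r$. For $c=r-d$ with $d\ge1$, the cost of $\mathrm{park}_c$ is
$$-dK_j-(d+1)M_c>-(2d+1)M_c>-4^dM_c=-M_r.$$

Let $x_{j+1}\le0$. Then park actions have positive cost, and $\mathrm{echo}_c$ has non-negative cost for $c>\max(x_{j+2},0)$. This settles the case $x_{j+2}\le0$. If $x_{j+2}=r\ge1$, then $N_0<N_r$, and for $1\le c=r-d<r$ we have $(d+1)N_c<2(d+1)M_c\le M_r\le N_r$. $\square$

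In the intended sequence, a state counts down to zero and then rests. Each count disturbs the states just below it.

**Definition 6** *The phases are a sequence of policies of basic actions, each with a distinguished state called its leader. In the first phase every state $j$ uses $\mathrm{count}_{K_j}$, and the leader is $1$. A phase with costs $x$ and leader $j$ is followed by one of two moves.*

- *If $x_j=r\ge1$, state $j$ counts: it switches to $\mathrm{count}_{r-1}$, and the next leader is $\max(j-3,1)$.*
- *If $x_j\le0$, state $j$ rests: it switches to its rest action, and the next leader is $j+1$.*

*The sequence ends when state $m$ rests.*

The next lemma shows in particular that these moves are well defined.

**Lemma 5** *In a phase with leader $j$:*

1. *every state $s<j$ uses its rest action;*
2. *every state $s>j$ has $x_s\in\{0,\dots,K_s\}$;*
3. *either $x_j\in\{0,\dots,K_j\}$, or else $x_j=-\delta$, $x_{j+1}=0$ and $x_{j+2}\ge1$.*

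**Proof:** The claims hold in the first phase, and a move of $j$ changes no cost above $j$.

If $j$ rests, then $x_j\le0$ both before and after the move. So the lower states keep their rest actions and costs, and the claims hold with leader $j+1$.

Suppose $j$ counts from $r$ to $r-1$. By (1), state $j-1$ uses $\mathrm{park}_r$, state $j-2$ uses $\mathrm{echo}_r$, and all lower states use $\mathrm{echo}_0$. After the move,
$$x_{j-1}=K_{j-1},\qquad x_{j-2}=0,\qquad x_s=-\delta\quad(s\le j-3),\tag{1}$$
for those of these states that exist. States below $j-3$ still use their rest actions, and the new leader satisfies claim 3. $\square$

Consider only the phases led by a given state $j$. A *sweep* is a block of consecutive such phases in which $x_j$ takes the values $K_j,K_j-1,\dots,0$.

**Corollary 6** *The phases led by $j$ consist of sweeps, each followed by at most two other phases. The total number of phases is at least $K^{n-3}$.*

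**Proof:** The sequence is finite, because $(x_m,\dots,x_1)$ decreases lexicographically. The lead passes beyond $j$ only when $j$ rests, so the first phases led by $j$ form a sweep.

After resting, $j$ leads again only following a count of $j+1$, $j+2$ or $j+3$. By equation (1), the first of these starts a sweep of $j$, and each of the others gives $j$ a single phase.

In particular, each count of a state $i+1$ is followed by $K_i\ge1$ counts of $i$ before $i+1$ leads again. Hence a count of $j+1$ lies between any two counts of $j+2$, and between any two counts of $j+3$. This proves the first claim. Also, state $m$ counts $K$ times, so state $3$ counts at least $K^{m-2}=K^{n-3}$ times. $\square$

We now define affine functions that reveal something about the current phase. The *gate* of state $s$ is
$$G_s(x)=x_{s-1}+\delta\big(x_{s+1}+\tfrac12\big).$$
Let $\psi(x)=\delta^{m+2}+\sum_{i=1}^m(-\delta)^i(x_i+\delta)$. The four *lanes* are
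$$\psi_1=\psi,\qquad\psi_2=-\psi,\qquad\psi_3=x_1-\tfrac12,\qquad\psi_4=-x_1-\tfrac12 .$$
The purpose of the echo actions is to make the sign of $\psi$ alternate during a sweep.

**Lemma 7** *In a phase with leader $j$ we have $G_j<0$, and $G_s>0$ for all $s>j$. In each phase one lane, called its key, is strictly largest. Among the phases led by $j$, at most five consecutive ones have the same key.*

**Proof:** Let $s>j$. By Lemma 5, either $x_{s-1}\ge0$ and $x_{s+1}\ge0$, or $x_{s-1}=-\delta$ and $x_{s+1}\ge1$. In both cases $G_s\ge\delta/2$. For the leader, either $x_{j-1}\le-1$, or $x_{j-1}=-\delta N_r$ with $r=x_{j+1}$. Since $\delta$ is small and $N_r\ge r+1$, we get $G_j<0$.

In a phase, each $x_i$ is a fixed integer or a fixed integer multiple of $\delta$. So $\psi$ is a polynomial in $\delta$ of degree exactly $m+2$ with no constant term. For small $\delta$ it is non-zero and $O(\delta)$. Thus the key is $\psi_3$ or $\psi_4$ if $|x_1|\ge1$. Otherwise $x_1=O(\delta)$, and the key is $\psi_1$ or $\psi_2$ according to the sign of $\psi$.

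Let $j\le2$. Then $|x_1|\ge1$ when $x_j=1$, and $x_1=O(\delta)$ when $x_j=0$. So the two phases of a sweep have different keys.

Let $j\ge3$ and $x_j=r\ge1$. Then $x_{j-1}=-M_r$, $x_{j-2}=-\delta N_r$, and all lower costs are $-\delta$. Hence $x_1=O(\delta)$ and
$$\psi=(-\delta)^{j-1}(N_r-1-M_r)+O(\delta^j)=(-\delta)^{j-1}(-1)^r+O(\delta^j).$$
So the key alternates as $r$ goes from $K$ to $1$.

By Corollary 6, a block of equal keys therefore contains at most the last two phases of one sweep, two other phases, and the first phase of the next sweep. $\square$

We complete the system with actions that absorb untimely selections. Fix an integer $t\ge4$ and a small $\epsilon>0$. For $0\le b\le K_s$, each lane $\ell$, and each *index* $1\le i\le t$, state $s$ gets an action $\mathrm{wait}(b,\ell,i)$ of cost
$$b-\epsilon^{3s}\big(G_s(x)+\epsilon\,\ell(x)+\epsilon^2i\big).\tag{2}$$
For a given $b$, these actions together with $\mathrm{count}_b$ form *group* $b$.

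The action $\mathrm{wait}(b,\ell,i)$ has rank $(K_s-b)t+i$, and $\mathrm{count}_b$ has rank $(K_s-b)t+1$. All park and echo actions have the last rank, $(K_s+1)t+1$.

A state has at most $4t(K+1)+3K+2\le7Kt$ actions. To reach any larger number we add actions of constant cost $K+1$ and last rank.

Basic actions read only higher states, and wait actions have coefficients $O(\epsilon)$. So the system is admissible if $\theta$, and then $\epsilon$, is small. We call the MDP given by Lemma 3 the *counter*, and we start PI at the first phase.

**Definition 7** *A policy represents a phase with costs $x$ if each state $s$ uses either its action in that phase or, when $x_s=b\ge0$, any action of group $b$.*

The next lemma describes every step of PI on the counter.

**Lemma 8** *Let $\epsilon$ be small. Suppose that $\pi$ represents a phase with costs $x$, leader $j$ and key $\kappa$, and uses no wait action of index $t$. Then the improvable states are exactly $j,\dots,m$, and each has a unique best action.*

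1. *Let $s>j$ and $b=x_s$. If $\pi(s)=\mathrm{wait}(b,\kappa,i)$, the best action is $\mathrm{wait}(b,\kappa,i+1)$. Otherwise it is $\mathrm{wait}(b,\kappa,1)$.*
2. *If $x_j=b\ge0$ and $\mathrm{count}_b$ is improving at $j$, it is the best action. Otherwise the best action at $j$ is the move of Definition 6.*

**Proof:** As $\epsilon\to0$, the matrix of the equations for $x^\pi$ tends to a triangular matrix with unit diagonal, so $x^\pi$ stays bounded. Downward induction on $s$ gives
$$x^\pi_s-x_s=\begin{cases}O(\epsilon^{3s})&\text{if }\pi(s)\text{ is a wait action,}\\O(\epsilon^{3s+3})&\text{otherwise.}\end{cases}\tag{3}$$
So the strict inequalities of Lemmas 4 and 7 also hold at $x^\pi$. Rest actions have negative cost, while wait actions cost at least $-O(\epsilon)$. Hence no state below $j$ is improvable. At a state $s\ge j$, no added action of cost $K+1$ is improving, and neither is any action of a group $b'>x_s$.

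Let $s>j$ and $b=x_s$. Since $G_s>0$, equations (2) and (3) show that every wait action of group $b$ is cheaper than $\mathrm{count}_b$. It is also cheaper than $\pi(s)$, unless $\pi(s)$ is itself a wait action. Within the group, all actions of lane $\kappa$ are cheaper than all those of other lanes, and within lane $\kappa$ the cost decreases with the index. Claim 1 now follows from Lemma 3.

Suppose $x_j=b\ge0$. Since $G_j<0$, the count action is the unique cheapest in each group of state $j$. So if $\mathrm{count}_b$ is improving it is best, and otherwise nothing in group $b$ is improving. In the latter case the best action is $\mathrm{count}_{b-1}$ if $b\ge1$, and by Lemma 4 it is the rest action if $b=0$.

Finally, suppose $x_j=-\delta$. No count or wait action is improving. The rest action has cost $-\delta N_r<-\delta$ at $x$, where $r=x_{j+2}\ge1$, so it is improving and best. $\square$

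Thus each iteration leads to a policy that represents the same phase or the next one. A phase ends by the second selection of its leader. The description can fail only when some state reaches index $t$.

Consider a selection of $s$ in a phase led by a lower state. We call it a *hit* for lane $\kappa$ if the key is $\kappa$, and a *miss* for $\kappa$ otherwise. By Lemma 8, a state holds index $i$ in lane $\kappa$ only if its last $i$ selections were hits for $\kappa$. This gives the following.

**Corollary 9** *Unless some state has $t$ hits for one lane with no miss between them, the run passes through every phase, takes at least $K^{n-3}$ iterations, and meets no tie.*

Each smallness condition on $\delta,\theta,\epsilon,\eta$, taken in this order, fixes the signs of rational functions of polynomial degree and polynomial bit length. So all numbers in the counter can be rationals with $\mathrm{poly}(n,k)$ bits.

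## 5 Deterministic Policy Iteration

We now fit the counter to a state-based rule by choosing the names under which the rule sees its states. In the analysis we keep the numbering of Section 4.

**Lemma 10** *For every state-based rule the states can be named so that, whenever the improvable states are $j,\dots,m$, state $j$ is selected with probability at least $1/n$.*

**Proof:** Give the absorbing state the name $n$, and let $W_1=\{1,\dots,m\}$. Selections are non-empty. So when the improvable names are $W_j$, one of them is selected with probability at least $1/n$. Give that name to state $j$, and remove it to obtain $W_{j+1}$. $\square$

A deterministic rule then selects the leader in every iteration. With a few more lanes, a constant $t$ is enough.

**Theorem 11** *Let $n\ge4$ and $k\ge4000$. For every deterministic state-based rule there is an MDP with $n$ states and $k$ actions, and an initial policy, on which PI takes at least $\lfloor k/2000\rfloor^{n-3}$ iterations.*

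**Proof:** Name the states by Lemma 10. Every phase then lasts at most two iterations. Let $J_s$ be the set of $j<s$ such that $s$ is selected when the improvable states are $j,\dots,m$. Put $c_s(i)=|J_s\cap\{1,\dots,i\}|$, and define
$$\chi=\sum_{i=1}^m\delta^{2i}(x_i+\delta),\qquad\chi_s=\sum_{i=1}^m(-1)^{\lfloor c_s(i)/4\rfloor}\delta^{2i}(x_i+\delta).$$
In a phase with leader $j$, let $i$ be the least state with $x_i\ne-\delta$. By Lemma 5 we have $j-2\le i\le j+1$ and $|x_i+\delta|\ge\delta$. For small $\delta$ the $i$-th term dominates both sums. So both are non-zero, and $\chi\chi_s$ has sign $(-1)^{\lfloor c_s(i)/4\rfloor}$. This sign is positive if $c_s(j)\equiv2\pmod 8$, and negative if $c_s(j)\equiv6\pmod8$.

Give state $s$ the sixteen lanes $\psi_h\pm\chi\pm\chi_s$, $1\le h\le4$. In each phase one of them is strictly largest, and it determines the key of Lemma 7 and the signs of $\chi$ and $\chi_s$. Lemma 8 and Corollary 9 hold with this lane as the key of $s$, since their proofs use only that the maximum is unique. Take $t=75$ and $K=\lfloor k/2000\rfloor$. A state needs at most $16t(K+1)+3K+2\le k$ actions.

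Consider a stretch of iterations in which $s$ has no miss for some lane. The leader rises only in steps of one. When it drops from $j$ to $j-2$ or $j-3$, it climbs straight back to $j-1$, by equation (1). So after we discard at most two phases at the end of the stretch, the set of its leaders is an interval.

This interval contains at most seven members of $J_s$. Otherwise it would contain one with $c_s\equiv2$ and one with $c_s\equiv6\pmod8$, and $s$ would be selected under two different keys. By Lemma 7, each of these members leads at most five phases of the stretch. So $s$ has at most $2(7\cdot5+2)=74<t$ hits, and Corollary 9 applies. $\square$

## 6 Random Policy Iteration

A randomized rule may select a state very rarely, so its hits can be spread over exponentially many phases. However, the probability of selecting the state depends on the leader and not on the key. Misses are therefore nearly as likely as hits, however small both probabilities are.

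We return to the counter with four lanes, and set
$$\lambda=\lceil3n\ln k\rceil,\qquad t=300n^2\lambda^2 .$$
The following condition has some slack, which we use in Section 7.

**Definition 8** *A random run on the counter is regular if there are numbers $q_{j,s}\in[0,1]$ with the following property. Whenever the improvable states are $j,\dots,m$, conditionally on the earlier iterations, state $j$ is selected with probability at least $1/(4n)$, and each $s>j$ is selected with probability between $q_{j,s}/(4n)$ and $q_{j,s}+k^{-n}$.*

**Lemma 12** *A regular run passes through every phase with probability at least $1-k^{-n}$.*

**Proof:** Let $D=8n\lambda$. Stop the run early if a phase has lasted $D$ iterations without ending, or if a state reaches index $t$. Until then Lemma 8 applies. We bound the two causes of stopping separately.

The first cause requires $4n\lambda$ consecutive iterations in which the leader is not selected. There are at most $k^n$ starting times, so this has probability at most $k^ne^{-\lambda}$.

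For the second cause, fix a state $s$, a lane $\kappa$ and a starting time. Counting from that time, let $H$ be the number of hits. Let $X$ and $Y$ be the sums of the conditional probabilities of a hit and of a miss, respectively. Since $1+p\le e^p$ and $(1-p)e^p\le1$, both
$$2^He^{-X}\qquad\text{and}\qquad e^Y\cdot\mathbf 1[\text{no miss so far}]$$
are non-negative supermartingales that start at $1$. By Ville's maximal inequality, each ever reaches $e^\lambda$ with probability at most $e^{-\lambda}$. Suppose that neither does, and consider a moment before the first miss. Then $Y<\lambda$ and $H\ln2<X+\lambda$.

Of the iterations so far with leader $j<s$, let $u_j$ have key $\kappa$, and let $v_j$ have another key. By Lemma 7, at most $5D$ consecutive ones have key $\kappa$, so $u_j\le5D(v_j+1)$. Regularity gives $\sum_jq_{j,s}v_j\le4nY$. As there are fewer than $k^n$ iterations,
$$X\le1+\sum_jq_{j,s}u_j\le1+5D(4nY+n)\le1+200n^2\lambda^2 .$$
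Hence $H<(1+200n^2\lambda^2+\lambda)/\ln2<t$.

Summing over states, lanes and starting times, the run is stopped early with probability at most $(8n+1)k^ne^{-\lambda}\le k^{-n}$. $\square$

The bound for randomized state-based rules follows directly.

**Theorem 13** *Let $n\ge4$ and $K=\lfloor k/(2100n^2\lambda^2)\rfloor\ge2$. For every state-based rule there is an MDP with $n$ states and $k$ actions, and an initial policy, on which PI takes at least $K^{n-3}$ iterations with probability at least $1-k^{-n}$. Up to the names of its states, the MDP is the same for all rules.*

**Proof:** The counter needs at most $7Kt\le k$ actions. Name its states by Lemma 10. Let $q_{j,s}$ be the probability that $s$ is selected when the improvable states are $j,\dots,m$. The run is regular, so Lemma 12 and Corollary 6 apply. $\square$

## 7 Action-Dependent Rules

An arbitrary rule also sees the names of the proposed actions, which could reveal the key. We give each action many copies, and break ties among them so that the run is still regular.

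Fix a rule and a non-empty set $W\subseteq\{1,\dots,m\}$ of state names. Identify the proposals on $W$ with the vectors in $\{1,\dots,k\}^W$. The *density* of a set of proposals is its size divided by $k^{|W|}$. Let $p_s(L)$ be the probability that $s$ is selected from $L$.

The first lemma finds, for each state, many proposals that select it about as often as any proposal we will use.

**Lemma 14** *Let $\mu=1/(2n\lambda)$. For $s\in W$ there are numbers $q_s\in[0,1]$ and sets $E_s$ of density at least $\mu$ such that:*

1. *$p_s(L)\ge q_s/2$ for all $L\in E_s$;*
2. *$p_s(L)\le q_s+k^{-n}$ for all $L\in\bigcup_uE_u$;*
3. *$q_s\ge1/n$ for some $s$.*

**Proof:** Let $\bar p_s(L)$ be $0$ if $p_s(L)\le k^{-n}$. Otherwise let it be $p_s(L)$ rounded up to a power of two. It takes at most $n\log_2k+2\le\lambda$ values.

Start with the set $B$ of all proposals. While some set $\{L\in B:\bar p_s(L)=q\}$ is non-empty and has density less than $\mu$, remove it from $B$. Each pair $(s,q)$ is used at most once, so the final $B$ has density at least $1-n\lambda\mu=1/2$.

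Put $q_s=\max_{L\in B}\bar p_s(L)$ and $E_s=\{L\in B:\bar p_s(L)=q_s\}$. This set is non-empty and was not removed, so its density is at least $\mu$. Claims 1 and 2 follow from the rounding. Claim 3 holds because $\sum_sp_s(L)\ge1$ for every $L$. $\square$

We name the states as in Lemma 10, now giving state $j$ a name $s\in W_j$ with $q_s\ge1/n$. For $s\ge j$, write $q_{j,s}$ and $E_{j,s}$ for the number and the set that Lemma 14, applied to $W_j$, assigns to the name of state $s$.

Let the counter have exactly $k_0=7Kt$ actions per state. A *labeling* makes each of the $k$ action names at each state a copy of one of that state's $k_0$ actions. The second lemma shows that one labeling lets every choice of actions appear inside every $E_{j,s}$.

**Lemma 15** *If $k\ge2n^2\lambda^2k_0$, there is a labeling with the following property. For all $j\le s$ and every choice of actions $a_j,\dots,a_m$ of the counter, some proposal in $E_{j,s}$ consists of copies of $a_j,\dots,a_m$.*

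**Proof:** Label all names independently and uniformly at random. Fix $j$, $s$ and the actions. We choose the coordinates of the proposal one at a time. Let $d$ be the fraction of completions of the chosen coordinates that lie in $E_{j,s}$, so that initially $d\ge\mu$.

Call a value of the next coordinate *good* if it leaves a fraction of at least $d-\mu/n$. After at most $n-1$ good choices we still have $d\ge\mu/n$. If a proportion $g$ of the values is good, then $d\le g+(d-\mu/n)$, so there are at least $\mu k/n$ good values.

The set of good values depends only on the labeling of earlier coordinates. So the probability that none of them is a copy of the required action is at most
$$(1-1/k_0)^{\mu k/n}\le\exp\big(-k/(2n^2\lambda k_0)\big)\le e^{-\lambda}.$$
If this never happens, we finish with $d>0$, which means that the completed proposal lies in $E_{j,s}$. Summing over $j$, $s$, the actions and the coordinates, the probability of any failure is at most $n^3k^ne^{-\lambda}<1$. $\square$

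We can now prove the lower bound for general PI.

**Theorem 16** *Let $n\ge4$ and $K=\lfloor k/(4200n^4\lambda^4)\rfloor\ge2$. For every selection rule there are an MDP with $n$ states and $k$ actions, an initial policy, and a fixed choice of best actions $\pi\mapsto L^\pi$, for which PI takes at least $K^{n-3}$ iterations with probability at least $1-k^{-n}$.*

**Proof:** The choice of $K$ gives $k\ge2n^2\lambda^2k_0$. Label the counter by Lemma 15. Every action has at least one copy, and Lemmas 8 and 12 hold with each action replaced by any of its copies.

First we break ties at random. Suppose the improvable states are $j,\dots,m$. By Lemma 15, for each $s\ge j$ there is a proposal $L_s\in E_{j,s}$ made of best actions. With probability $1/2$ propose $L_j$. Otherwise propose $L_s$ for a uniformly random $s\ge j$.

By Lemma 14, state $j$ is then selected with probability at least $q_{j,j}/4\ge1/(4n)$. Each $s>j$ is selected with probability between $q_{j,s}/(4n)$ and $q_{j,s}+k^{-n}$. So the run is regular, and by Lemma 12 it takes at least $K^{n-3}$ iterations with probability at least $1-k^{-n}$.

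No policy is visited twice. We may therefore draw $L^\pi$ in advance, independently for every $\pi$, without changing the distribution of the run. Some outcome of these draws achieves at least the average probability, and we fix it. $\square$

Some rules, such as Dantzig's, compare the gains of different states. This information does not help.

**Corollary 17** *The bounds of Theorems 11, 13 and 16 also hold if the rule is told how the improvable states rank by the gain of their best actions.*

**Proof:** Define an ordinary rule by always reporting that gains decrease as state names increase, and build the MDP for that rule. Let $\nu(j)$ be the name of state $j$. In Lemma 3, use the weight $w_a=\eta^{k\nu(j)+\mathrm{rank}(a)}$ for an action $a$ of state $j$. Comparisons within a state are unchanged. All ranks lie in $\{1,\dots,k\}$, so for small $\eta$ the reported order is the true one. $\square$

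Stochastic transitions are necessary here, since Dantzig's rule is strongly polynomial on deterministic MDPs [17].

## 8 Conclusion

We have shown that, when there are many actions, the worst-case complexity of general PI is $k^{(1-o(1))n}$ for every selection rule. In this range the multi-action upper bounds of Mansour and Singh have the right exponent, and so does the trivial bound. For deterministic state-based rules the base is linear in $k$, so a constant number of actions already forces exponential time.

Three questions remain open. Our bounds for randomized rules need $k$ to grow polynomially with $n$, and none of our bounds applies to two actions. Theorem 16 relies on ties, and we do not know whether it holds without them. Finally, the rules of Figure 1 see neither the current policy nor the earlier iterations. Theorem 2 shows that a quasi-polynomial sequence of selections always exists, and it would be interesting to know whether a rule with memory can find one from the proposals alone.
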